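\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\dett}{\operatorname{det}_2}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Closed Forms for Kullback--Leibler Unbalanced Optimal Transport between Arbitrary Gaussian Measures}
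\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the quadratic unbalanced transport problem with two Kullback--Leibler (KL) marginal penalties for every pair of finite Gaussian measures on $\R^{\mathbb N}$. The covariances may be singular, and they need not be of trace class or even bounded. The result contains the formula of Yang and Zhang for non-degenerate measures on $\R^d$, and it covers Gaussian measures on Hilbert space and on Wiener space with the Cameron--Martin cost. The transported mass is the Hellinger integral of the two inputs, after white noise has been added to them, multiplied by an explicit Carleman--Fredholm factor. We determine exactly when this mass is positive, compute the optimal marginals, and describe all minimizers. Uniqueness and concentration on a graph can both fail, and we give a necessary and sufficient condition for each.
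\end{abstract}

\section{Introduction}

Gaussian measures are one of the few families for which optimal transport can be computed exactly. The quadratic cost was found by Dowson and Landau \cite{DL}, among others, and extended to Hilbert space by Gelbrich \cite{Gelbrich}. Yun and Zemel \cite{YunZemel} recently described all optimal couplings between possibly degenerate Gaussian measures on a Hilbert space.

Unbalanced transport penalizes the marginals of a plan instead of prescribing them; see Liero, Mielke and Savar\'e \cite{LMS} and Chizat, Peyr\'e, Schmitzer and Vialard \cite{CPSV}. With KL penalties and non-degenerate Gaussian inputs on $\R^d$, Janati, Muzellec, Peyr\'e and Cuturi \cite{JMPC} solved the problem with an additional coupling entropy. Janati \cite{Janati} obtained the value without that entropy for equal penalties.

Our starting point is the theorem of Yang and Zhang \cite[Theorem~2.1]{YZ}. For positive definite covariances on $\R^d$ and two arbitrary penalties, it gives the value and the optimal marginals, and shows that the minimizer is unique and lies on an affine graph. An independent Gaussian reduction is due to Nakashima, Ganguly and Kashima \cite{NGK}. Degenerate inputs are left as a further problem in \cite{YZ}. The sequel \cite{YZspectral} writes the value through log-determinants and, for equal penalties, continues this expression to singular matrices. It expressly does not identify the continuation with a transport cost.

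The infinite-dimensional closed forms known to us concern balanced transport with trace-class covariances, either unregularized \cite{Gelbrich,YunZemel} or entropic \cite{Minh,Yun,GP}. The trace-class assumption excludes non-zero stationary sequences and random walks. It also excludes Wiener measure with the Cameron--Martin cost, the setting of Feyel and \"Ust\"unel \cite{FU}. In such cases the separate determinants in the finite-dimensional value diverge, and the cost of moving a point is infinite in almost every direction.

We remove all assumptions on the Gaussian inputs. For arbitrary $\alpha=a\,\cN(m_0,\Sigma_0)$ and $\beta=b\,\cN(m_1,\Sigma_1)$ on $\R^{\mathbb N}$ and $\tau_0,\tau_1>0$, we minimize
\[
 \int\sum_j(x_j-y_j)^2\dd\gamma(x,y)+\tau_0\KL(\gamma_0\mid\alpha)+\tau_1\KL(\gamma_1\mid\beta)
\]
over finite non-negative measures $\gamma$ with marginals $\gamma_0,\gamma_1$.

The result has three parts. The first is a closed form for the mass, the value and the marginals. It rests on a splitting of the normalized cost into two non-negative terms: a R\'enyi divergence between smoothed inputs, and a term that involves only bounded operators. The second is an exact criterion for the mass to be positive. The third is a description of all minimizers, Gaussian or not.

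Several ingredients come from earlier work. The separation of the mass, the formula for the means and the use of a quadratic dual certificate are taken from \cite{YZ}. The ridge transform $\Sigma(I+c\Sigma)^{-1}$ appears in \cite{JMPC,YZspectral}, and functions of a polar decomposition are used for entropic transport in \cite{Yun,GP}. The subspaces that govern non-uniqueness are analogues of those attached to the Schur complements of \cite{YunZemel}. Luise and Savar\'e \cite{LS} bound the Hellinger distance after heat flow by the Hellinger--Kantorovich distance; our splitting computes the exact Gaussian defect in an inequality of that kind. Finally, the form of our criterion resembles the quasi-equivalence criterion of Araki and Yamagami \cite{AY82}, which we do not use.

\section{Closed-form result}

Let $\X=\R^{\mathbb N}$ carry the product topology, let $e_j$ be the coordinate vectors, and put $\|x\|^2=\sum_jx_j^2\in[0,\infty]$. A \emph{covariance} is a symmetric infinite matrix whose finite sections are positive semidefinite. The Gaussian probability measures on $\X$ are the laws $\cN(m,\Sigma)$, where $m\in\X$ and $\Sigma$ is any covariance. A superscript $(n)$ denotes restriction of a vector, matrix or measure to the first $n$ coordinates. Finite vectors and matrices are padded with zeros when necessary, so $\R^d$ is a special case.

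For operators on $\ell^2$, the symbols $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ denote the operator, Hilbert--Schmidt and trace norms, and $\top$ denotes the adjoint. The Carleman--Fredholm determinant $\dett(I+D)$ is the continuous extension of $\det(I+D)e^{-\tr D}$ to Hilbert--Schmidt operators $D$. The pseudoinverse of a matrix is denoted by $\dagger$.

For finite measures, $\KL(\rho\mid\mu)=\int(f\log f-f+1)\dd\mu$ if $\rho=f\mu$, and $\KL(\rho\mid\mu)=\infty$ if $\rho\not\ll\mu$. Fix $\mu_i=\cN(m_i,\Sigma_i)$, $\alpha=a\mu_0$, $\beta=b\mu_1$, with $a,b,\tau_0,\tau_1>0$. The problem is
\begin{equation}\label{eq:problem}
 \mathsf U=\inf_\gamma\cF(\gamma),\qquad
 \cF(\gamma)=\int\|x-y\|^2\dd\gamma+\tau_0\KL(\gamma_0\mid\alpha)+\tau_1\KL(\gamma_1\mid\beta),
\end{equation}
where $\gamma$ ranges over the finite non-negative Borel measures on $\X\times\X$. Set
\[
 \tau=\tau_0+\tau_1,\qquad \theta_i=\frac{\tau_i}{\tau},\qquad r_i=\frac2{\tau_i},\qquad r=r_0+r_1,\qquad \delta=m_0-m_1 .
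\]
Note that $r\theta_0=r_1$ and $r\theta_1=r_0$.

We first give a meaning to $(I+\Sigma)^{-1}$ for an arbitrary covariance $\Sigma$. For $x\in\X$, the quantity
\[
 \ip{x^{(n)}}{(I+\Sigma^{(n)})^{-1}x^{(n)}}=\max_{f\in\R^n}\bigl\{2\ip fx-\|f\|^2-\ip f{\Sigma f}\bigr\}
\]
is non-decreasing in $n$. The vectors for which it stays bounded form a linear space, the \emph{domain} of $(I+\Sigma)^{-1}$. By polarization,
\[
 \ip x{(I+\Sigma)^{-1}y}:=\lim_n\ip{x^{(n)}}{(I+\Sigma^{(n)})^{-1}y^{(n)}}
\]
exists for $x,y$ in the domain. The domain contains $\ell^2$. There the form defines a positive contraction, which is the increasing strong limit of the padded finite inverses. The domain also contains the columns of every covariance $\Sigma'\preceq c\Sigma$, because $2\ip f{\Sigma'e_j}\le\ip f{\Sigma f}+c\Sigma'_{jj}$.

Define the bounded positive operators
\[
 K_i=\frac{I-(I+r_i\Sigma_i)^{-1}}{r_i},\qquad E_i=\frac{I-(I+r\Sigma_i)^{-1}}{r},\qquad B_i=K_i^{1/2}.
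\]
Take the polar decomposition
\[
 B_0B_1=S_0U=US_1,\qquad S_0=(B_0K_1B_0)^{1/2},\qquad S_1=(B_1K_0B_1)^{1/2}.
\]
Here $UU^\top=I-\Pi_0$ and $U^\top U=I-\Pi_1$, where $\Pi_i$ is the orthogonal projection onto $\ker S_i$. For $s\ge0$ let
\[
 g(s)=\frac{2}{rs+\sqrt{4+(r_1-r_0)^2s^2}},\qquad f_0(s)=1-r_1sg(s),\qquad f_1(s)=1-r_0sg(s),
\]
and put
\begin{gather*}
 \widehat P=B_0f_0(S_0)B_0,\qquad \widehat Q=B_1f_1(S_1)B_1,\qquad C=B_0g(S_0)UB_1,\\
 D_0=\widehat P-C,\qquad D_1=\widehat Q-C^\top .
\end{gather*}
With $G=(I+r_0\Sigma_0+r_1\Sigma_1)^{-1}$, the moments of the optimal plan will be
\begin{equation}\label{eq:moments}
\begin{gathered}
 u_*=m_0-r_0\Sigma_0G\delta,\qquad v_*=m_1+r_1\Sigma_1G\delta,\qquad R_*=r\Sigma_0G\Sigma_1+C,\\
 P_*=\frac{\Sigma_0-r_0\Sigma_0G\Sigma_0-\theta_1\widehat P}{\theta_0},\qquad
 Q_*=\frac{\Sigma_1-r_1\Sigma_1G\Sigma_1-\theta_0\widehat Q}{\theta_1}.
\end{gathered}
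\end{equation}
Products containing $G$ are read entrywise; for example, $(\Sigma_0G\Sigma_1)_{jk}=\ip{\Sigma_0e_j}{G\Sigma_1e_k}$.

For the mass, introduce the smoothed inputs $\nu_i=\cN(m_i,\Sigma_i+r^{-1}I)$, their Hellinger integral $H=\int(\mathrm d\nu_0)^{\theta_0}(\mathrm d\nu_1)^{\theta_1}\in[0,1]$, and
\begin{equation}\label{eq:Delta}
 \Delta=\tr(D_0+D_1)+\frac1{r_1}\log\dett(I+r_1D_0)+\frac1{r_0}\log\dett(I+r_0D_1).
\end{equation}
Finally, let
\[
 \cG=\{\Gamma:\ \Gamma=\Pi_0\Gamma\Pi_1,\ \|\Gamma\|\le1\},\qquad
 N_0=\ran B_0\cap\ker B_1,\qquad N_1=\ran B_1\cap\ker B_0 .
\]

\begin{theorem}[Closed form for arbitrary Gaussian measures]\label{thm:main}
Consider the condition
\begin{equation}\label{eq:criterion}
 \nu_0\text{ and }\nu_1\text{ are equivalent,}\qquad \|E_0^{1/2}-E_1^{1/2}\|_2<\infty .
\end{equation}
If it fails, then $\gamma=0$ is the only minimizer of \eqref{eq:problem} and $\mathsf U=\tau_0a+\tau_1b$. If it holds, the following statements are true.
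\begin{enumerate}
\item[(a)] The operators $D_0,D_1$ are Hilbert--Schmidt, their sum is of trace class, and both determinants in \eqref{eq:Delta} are positive. One has $\Delta\ge\frac12\|E_0^{1/2}-E_1^{1/2}\|_2^2$ and
\begin{equation}\label{eq:value}
 \mathsf U=\tau_0a+\tau_1b-\tau M_*,\qquad M_*=a^{\theta_0}b^{\theta_1}\,H\,e^{-\Delta/\tau}>0 .
\end{equation}
\item[(b)] The vector $\delta$ lies in the domain of $G$, and $P_*,Q_*$ are covariances. With $p_*=\cN(u_*,P_*)$ and $q_*=\cN(v_*,Q_*)$, every $\gamma$ satisfies
\[
 \cF(\gamma)-\mathsf U\ge\tau_0\KL(\gamma_0\mid M_*p_*)+\tau_1\KL(\gamma_1\mid M_*q_*).
\]
\item[(c)] The minimizers are exactly the measures $M_*\pi$, where $\pi$ is a coupling of $p_*$ and $q_*$ such that
\[
 \bigl(\Cov_\pi(X_j,Y_k)\bigr)_{j,k}=R_*+B_0\Gamma B_1\qquad\text{for some }\Gamma\in\cG .
\]
Every $\Gamma\in\cG$ is realized by a Gaussian coupling.
\item[(d)] The minimizer is unique if and only if $N_0=\{0\}$ or $N_1=\{0\}$. Every minimizer is concentrated on the graph of a Borel map $y=T(x)$ if and only if $N_1=\{0\}$. In that case, with limits in $L^2(p_*)$,
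\begin{equation}\label{eq:map}
 T(x)_k=(v_*)_k+\lim_n\ip{(R_*e_k)^{(n)}}{(P_*^{(n)})^\dagger(x-u_*)^{(n)}} .
\end{equation}
\end{enumerate}
\end{theorem}

\section{Proof of the main theorem}

We use four known results.
\begin{enumerate}
\item[(F1)] Relative entropy decreases under Markov kernels and is jointly weakly lower semicontinuous. For probability measures on $\X$, $\KL(p^{(n)}\mid\mu^{(n)})\uparrow\KL(p\mid\mu)$, and the Hellinger integrals of the restrictions decrease to that of the full measures \cite{EH}.
\item[(F2)] Two Gaussian measures on $\X$ are either singular or equivalent. In the second case both relative entropies are finite \cite{Feldman,Hajek}.
\item[(F3)] The map $D\mapsto\dett(I+D)$ is Lipschitz for $\|\cdot\|_2$ on $\|\cdot\|_2$-bounded sets, and $\dett(I+DF)=\dett(I+FD)$ for bounded $F$ \cite[Chapter~9]{Simon}.
\item[(F4)] Square matrices satisfy $\|(AA^\top)^{1/2}-(BB^\top)^{1/2}\|_2^2\le2\|A-B\|_2^2$ \cite{AY81}.
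\end{enumerate}

\paragraph{Separation of the mass.}
For a probability measure $\pi$ with marginals $p,q$, let
\[
 J(\pi)=\int\|x-y\|^2\dd\pi+\tau_0\KL(p\mid\mu_0)+\tau_1\KL(q\mid\mu_1),\qquad \cA_*=\inf_\pi J(\pi).
\]
As in \cite{YZ}, we use $\KL(Mp\mid a\mu_0)=M\KL(p\mid\mu_0)+M\log(M/a)-M+a$. If $\cA_*=\infty$, it shows that $\cF(\gamma)=\infty$ for all $\gamma\ne0$. If $\cA_*<\infty$, put $M_*=a^{\theta_0}b^{\theta_1}e^{-\cA_*/\tau}$; we show below that this is the number in \eqref{eq:value}. For $M\ge0$, with $0\cdot\infty=0$,
\begin{equation}\label{eq:mass}
 \cF(M\pi)=\tau_0a+\tau_1b-\tau M_*+M\bigl(J(\pi)-\cA_*\bigr)+\tau\Bigl(M\log\frac M{M_*}-M+M_*\Bigr).
\end{equation}
Hence $\mathsf U=\tau_0a+\tau_1b-\tau M_*$, and the minimizers of $\cF$ are the measures $M_*\pi$ with $J(\pi)=\cA_*$.

\paragraph{Finite dimension.}
In this step the space is $\R^n$, the matrices $\Sigma_i$ may be singular, and all objects of Section~2 are formed from $n\times n$ matrices. Since $\|r_iK_i\|<1$, the common eigenvalues of $S_0$ and $S_1$ lie in $[0,\bar s)$, where $\bar s=(r_0r_1)^{-1/2}$. On this interval define
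\[
 \omega=1-r_0r_1s^2,\qquad z=1-rsg,\qquad w=\frac{sg}{z},\qquad \lambda_i=\frac{f_i}z .
\]
The numbers $1/g-r_0s$ and $1/g-r_1s$ are positive and have product $1$. Thus $f_0,f_1\in(0,1]$ and $f_0f_1=g^2$. Expanding the last identity gives $z=g^2\omega$, so $z\in(0,1]$. It follows that
\begin{gather}
 \lambda_i=1+r_iw,\qquad w=s\sqrt{\lambda_0\lambda_1}\ge s,\qquad \lambda_0f_1=\lambda_1f_0=\frac1\omega,\label{eq:scalar1}\\
 \theta_0\lambda_0+\theta_1f_0=\theta_1\lambda_1+\theta_0f_1=\frac1\omega,\qquad \sqrt{\lambda_0\lambda_1}=\frac gz=g+\frac{rs}\omega .\label{eq:scalar2}
\end{gather}
For the first identities in \eqref{eq:scalar2}, use $\theta_0+\theta_1z=f_1$ and $\theta_1+\theta_0z=f_0$. Write $\Lambda_i=\lambda_i(S_i)$, and recall that $\chi(S_0)U=U\chi(S_1)$ for every function $\chi$.

\begin{lemma}\label{lem:algebra}
One has $P_*=B_0\Lambda_0B_0$, $Q_*=B_1\Lambda_1B_1$ and $R_*=B_0\Lambda_0^{1/2}U\Lambda_1^{1/2}B_1$. Moreover,
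\begin{gather}
 \Delta=\frac1{r_1}\log\det\bigl[f_0(S_0)(I+r_1K_0)\bigr]+\frac1{r_0}\log\det\bigl[f_1(S_1)(I+r_0K_1)\bigr],\label{eq:Delta-finite}\\
 \ip\delta{G\delta}+\sum_{i=0}^1\frac1{r_i}\log\frac{\det(I+r_i\Sigma_i)}{\det\Lambda_i}=-\tau\log H+\Delta,\label{eq:split}
\end{gather}
and $\ip\delta{G\delta}\le-\tau\log H$.
\end{lemma}

\begin{proof}
Direct multiplication gives
\begin{equation}\label{eq:resolvent}
 (I+r_0\Sigma_0)(I-r_0r_1K_0K_1)(I+r_1\Sigma_1)=G^{-1}.
\end{equation}
Since $(I-r_0r_1K_0K_1)B_0=B_0\omega(S_0)$, we obtain
\[
 B_0\omega(S_0)^{-1}B_0=(I+r_1\Sigma_1)G\Sigma_0=\Sigma_0-r_0\Sigma_0G\Sigma_0=\Sigma_0G(I+r_1\Sigma_1).
\]
Multiplication by $K_1$ on the right yields $B_0\omega(S_0)^{-1}S_0UB_1=\Sigma_0G\Sigma_1$. The formulas for $P_*$ and $R_*$ now follow from \eqref{eq:scalar2}, and the one for $Q_*$ follows by symmetry.

From $UB_1B_0=S_0$ we get $\widehat P=(I-r_1C)K_0$ and $\det(I-r_1C)=\det f_0(S_0)$. Likewise $\widehat Q=(I-r_0C^\top)K_1$ and $\det(I-r_0C^\top)=\det f_1(S_1)$. Therefore
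\begin{equation}\label{eq:factor}
 I+r_1D_0=(I-r_1C)(I+r_1K_0),\qquad I+r_0D_1=(I-r_0C^\top)(I+r_0K_1).
\end{equation}
The traces in \eqref{eq:Delta} cancel, which proves \eqref{eq:Delta-finite}.

Let $V_i=\Sigma_i+r^{-1}I$ and $V=\theta_1V_0+\theta_0V_1=(rG)^{-1}$. Gaussian integration gives
\[
 -2\log H=\theta_0\theta_1\ip\delta{V^{-1}\delta}+\log\det V-\theta_1\log\det V_0-\theta_0\log\det V_1 .
\]
As $\tau\theta_0\theta_1r=2$, concavity of $\log\det$ gives $\ip\delta{G\delta}\le-\tau\log H$, and
\begin{equation}\label{eq:H}
 -\tau\log H=\ip\delta{G\delta}-\frac\tau2\log\det G-\frac{\log\det(I+r\Sigma_0)}{r_1}-\frac{\log\det(I+r\Sigma_1)}{r_0}.
\end{equation}
Put $L_i=\log\det(I+r_i\Sigma_i)$. By \eqref{eq:resolvent}, $\log\det\omega(S_0)=-\log\det G-L_0-L_1$. By the last identities in \eqref{eq:scalar1} and $1/r_0+1/r_1=\tau/2$, the left side of \eqref{eq:split} equals
\[
 \ip\delta{G\delta}-\frac\tau2\log\det G+\frac{\log\det f_0(S_0)-L_0}{r_1}+\frac{\log\det f_1(S_1)-L_1}{r_0}.
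\]
This is the sum of \eqref{eq:Delta-finite} and \eqref{eq:H}, because $(I+r_{1-i}K_i)(I+r_i\Sigma_i)=I+r\Sigma_i$.
\end{proof}

Let $(X,Y)\sim\pi$ with $J(\pi)<\infty$. Finite relative entropy implies that $X$ and $Y$ have finite second moments and lie in $m_0+\ran\Sigma_0=u_*+\ran B_0$ and $v_*+\ran B_1$, respectively. Take standard Gaussian vectors $\zeta_i$ on $\ker B_i$, independent of $(X,Y)$, and set
\begin{equation}\label{eq:whiten}
 \xi=\Lambda_0^{-1/2}B_0^\dagger(X-u_*)+\zeta_0,\qquad \eta=\Lambda_1^{-1/2}B_1^\dagger(Y-v_*)+\zeta_1 .
\end{equation}
The matrix $\Lambda_i$ is the identity on $\ker B_i\subset\ker S_i$. Hence
\[
 X=u_*+B_0\Lambda_0^{1/2}\xi,\qquad Y=v_*+B_1\Lambda_1^{1/2}\eta,
\]
and the relative entropies of the laws of $\xi$ and $\eta$ with respect to $\cN(0,I)$ are $\KL(p\mid p_*)$ and $\KL(q\mid q_*)$.

\begin{lemma}\label{lem:certificate}
In finite dimension $\cA_*=-\tau\log H+\Delta$, and the Gaussian coupling of $p_*,q_*$ with cross-covariance $R_*$ minimizes $J$. Whenever $J(\pi)<\infty$,
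\begin{equation}\label{eq:deficit}
 J(\pi)-\cA_*=\E\|w(S_0)^{1/2}(\xi-U\eta)\|^2+\tau_0\KL(p\mid p_*)+\tau_1\KL(q\mid q_*).
\end{equation}
\end{lemma}

\begin{proof}
Put $h=G\delta=u_*-v_*$, $x=X-u_*$ and $y=Y-v_*$. The measures $\mu_0$, $\cN(u_*,\Sigma_0)$, $\cN(u_*,K_0)$ and $p_*$ are non-degenerate on the same affine subspace. Multiply the three successive densities and use $\Lambda_0-I=r_0w(S_0)$. Doing the same for the second marginal, we find
\begin{align*}
 \phi:=-\tau_0\log\frac{\mathrm dp_*}{\mathrm d\mu_0}(X)
 &=2\ip hx-r_0\ip h{\Sigma_0h}+\|x\|^2-\ip\xi{w(S_0)\xi}-\frac{L_0-\log\det\Lambda_0}{r_0},\\
 \psi:=-\tau_1\log\frac{\mathrm dq_*}{\mathrm d\mu_1}(Y)
 &=-2\ip hy-r_1\ip h{\Sigma_1h}+\|y\|^2-\ip\eta{w(S_1)\eta}-\frac{L_1-\log\det\Lambda_1}{r_1},
\end{align*}
where again $L_i=\log\det(I+r_i\Sigma_i)$. By \eqref{eq:scalar1}, $\ip xy=\ip\xi{w(S_0)U\eta}$. Also $U^\top w(S_0)U=w(S_1)$, since $w(0)=0$. Expanding $\|X-Y\|^2=\|h+x-y\|^2$ and using \eqref{eq:split} gives
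\[
 \|X-Y\|^2-\phi-\psi=-\tau\log H+\Delta+\|w(S_0)^{1/2}(\xi-U\eta)\|^2 .
\]
Now $\tau_0\KL(p\mid\mu_0)=\tau_0\KL(p\mid p_*)-\E\phi$, and similarly for $q$. This proves \eqref{eq:deficit} with $-\tau\log H+\Delta$ in place of $\cA_*$.

To see that the right side can vanish, take jointly Gaussian standard vectors $\xi',\eta'$ with $\E\xi'\eta'^\top=U$, and let $X=u_*+B_0\Lambda_0^{1/2}\xi'$, $Y=v_*+B_1\Lambda_1^{1/2}\eta'$. By Lemma~\ref{lem:algebra} this is the coupling in the statement. The vector $\xi'-U\eta'$ has covariance $\Pi_0$, so $w(S_0)$ annihilates it. The vectors \eqref{eq:whiten} differ from $\xi',\eta'$ by elements of $\ker B_0$ and $\ker B_1$, which do not affect the square in \eqref{eq:deficit}.
\end{proof}

We record a matrix inequality for later use. For a function $\chi$ on $[0,\bar s)$, let
\[
 \mathsf M(\chi)=\begin{pmatrix}B_0(\chi f_0)(S_0)B_0&B_0(\chi g)(S_0)UB_1\\ B_1U^\top(\chi g)(S_0)B_0&B_1(\chi f_1)(S_1)B_1\end{pmatrix}.
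\]
If $\chi\ge0$, this is the covariance of $\bigl(B_0\sqrt{\chi f_0}(S_0)\xi',\,B_1\sqrt{\chi f_1}(S_1)\eta'\bigr)$. The Gaussian minimizer has covariance $\mathsf M(1/z)$. Since $\mathsf M$ is linear and $1/z\ge1$,
\begin{equation}\label{eq:order}
 0\preceq\mathsf M(\chi)\preceq\mathsf M(1/z)\qquad\text{if }0\le\chi\le1 .
\end{equation}

The next lemma rules out cancellation between the two terms on the right of \eqref{eq:split}.

\begin{lemma}\label{lem:lower}
In finite dimension, $\Delta\ge\frac12\|E_0^{1/2}-E_1^{1/2}\|_2^2$.
\end{lemma}

\begin{proof}
Let $F_i=(I+r_{1-i}K_i)^{-1}$, so that $E_i=B_iF_iB_i=(I-F_i)/r_{1-i}$. Define $Z_i\succ0$ by $F_i=f_i(S_i)^{1/2}Z_i^2f_i(S_i)^{1/2}$, and put $A_i=B_if_i(S_i)^{1/2}Z_i$ and $\Omega_i=S_ig(S_i)$. Then
\[
 E_i=A_iA_i^\top,\qquad A_0^\top A_1=Z_0\Omega_0UZ_1,\qquad \Delta=-\sum_{i=0}^1\frac2{r_{1-i}}\tr\log Z_i,
\]
the last by \eqref{eq:Delta-finite}. Since $Z_i^2\succeq I+2\log Z_i$ and $f_i(S_i)=I-r_{1-i}\Omega_i\succ0$,
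\[
 \tr E_i\le\tr\Omega_i+2\tr(\Omega_i\log Z_i)-\frac2{r_{1-i}}\tr\log Z_i .
\]
The function $t\mapsto\|Z_0^t\Omega_0UZ_1^t\|_1$ is convex by the three-lines theorem, because imaginary powers of $Z_i$ are unitary. It dominates $\tr(Z_0^t\Omega_0UZ_1^tU^\top)$, with equality at $t=0$. Differentiating this minorant at $0$ gives
\[
 \|A_0^\top A_1\|_1\ge\tr\Omega_0+\tr(\Omega_0\log Z_0)+\tr(\Omega_1\log Z_1).
\]
As $\tr\Omega_0=\tr\Omega_1$, the two estimates combine to
\[
 \Delta\ge\tr E_0+\tr E_1-2\|A_0^\top A_1\|_1=\min_{O^\top O=I}\|A_0-A_1O\|_2^2 .
\]
The claim follows from (F4).
\end{proof}

\paragraph{Positivity of the mass.}
We return to $\X$. A subscript $n$ marks the objects formed from $\mu_0^{(n)},\mu_1^{(n)}$, and replaces the star where there is one. In particular $J_n$ has minimum $\cA_n$, attained at the Gaussian coupling $\pi_n$ of $p_n,q_n$ with cross-covariance $R_n$. By construction $K_{i,n}\to K_i$ and $E_{i,n}\to E_i$ strongly. Strong convergence of bounded sequences is preserved by products and, for self-adjoint operators, by continuous functions. Hence $E_{i,n}^{1/2}\to E_i^{1/2}$, $B_{i,n}\to B_i$ and $\chi(S_{i,n})\to\chi(S_i)$ strongly for continuous $\chi$. By (F1), $J_n(\pi^{(n)})\uparrow J(\pi)$ for every $\pi$, and
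\begin{equation}\label{eq:monotone}
 -\tau\log H_n+\Delta_n=\cA_n\le\cA_{n+1}\le\cA_* .
\end{equation}

\begin{proposition}\label{prop:criterion}
One has $\cA_*<\infty$ if and only if \eqref{eq:criterion} holds. In that case $\delta$ lies in the domain of $G$.
\end{proposition}

\begin{proof}
Suppose $\cA_*<\infty$. Both terms on the left of \eqref{eq:monotone} are non-negative, so each is at most $\cA_*$. Thus $H=\lim H_n>0$, and $\nu_0,\nu_1$ are equivalent by (F2). Lemma~\ref{lem:lower} and Fatou's lemma give
\begin{equation}\label{eq:fatou}
 \tfrac12\|E_0^{1/2}-E_1^{1/2}\|_2^2\le\liminf_n\Delta_n<\infty .
\end{equation}
Lemma~\ref{lem:algebra} gives $\ip{\delta^{(n)}}{G_n\delta^{(n)}}\le\cA_*$.

Conversely, assume \eqref{eq:criterion}. Let $X^i\sim\mu_i$ and $W^i=X^i+r^{-1/2}\zeta\sim\nu_i$, where $\zeta\sim\cN(0,I)$ is independent of $X^i$. Write $V_i=\Sigma_i^{(n)}+r^{-1}I$. Given the first $n$ coordinates of $W^i$, those of $X^i$ have covariance $E_{i,n}$ and mean $\Phi_{i,n}(W^i)$, where
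\[
 \Phi_{i,n}(y)=y^{(n)}-r^{-1}V_i^{-1}(y-m_i)^{(n)} .
\]
By martingale convergence, $\Phi_{i,n}$ converges coordinatewise, $\nu_i$-almost everywhere and in $L^2(\nu_i)$, to a Borel map $\Phi_i$. The residual $X^i-\Phi_i(W^i)$ has law $\cN(0,E_i)$ and is independent of $W^i$. Therefore
\begin{equation}\label{eq:posterior}
 \mu_i=\bigl((\Phi_i)_\#\nu_i\bigr)*\cN(0,E_i).
\end{equation}
Since $V_1^{-1}\preceq rI$,
\begin{align*}
 \int\|\Phi_{0,n}-\Phi_{1,n}\|^2\dd\nu_0
 &=r^{-2}\Bigl(\|V_1^{-1}\delta^{(n)}\|^2+\|(V_1^{-1}-V_0^{-1})V_0^{1/2}\|_2^2\Bigr)\\
 &\le r^{-1}\Bigl(\ip{\delta^{(n)}}{V_1^{-1}\delta^{(n)}}+\tr(V_1^{-1}V_0+V_0^{-1}V_1-2I)\Bigr)\\
 &\le2r^{-1}\bigl(\KL(\nu_0\mid\nu_1)+\KL(\nu_1\mid\nu_0)\bigr).
\end{align*}
The last expression is finite by (F2). Both sequences $\Phi_{i,n}$ converge $\nu_0$-almost everywhere, so Fatou's lemma gives $\int\|\Phi_0-\Phi_1\|^2\dd\nu_0<\infty$.

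Now take independent $W\sim\nu_0$ and $\zeta'\sim\cN(0,I)$, and set
\[
 X=\Phi_0(W)+E_0^{1/2}\zeta',\qquad Y=\Phi_1(W)+E_1^{1/2}\zeta' .
\]
Each coordinate of $E_i^{1/2}\zeta'$ is an almost surely convergent series. We have $\E\|X-Y\|^2<\infty$. By \eqref{eq:posterior} and (F1), $X\sim\mu_0$ and the law $q$ of $Y$ satisfies $\KL(q\mid\mu_1)\le\KL(\nu_0\mid\nu_1)<\infty$. Hence $\cA_*<\infty$.
\end{proof}

This settles the case in which \eqref{eq:criterion} fails. From now on $\cA_*<\infty$.

\paragraph{Passage to the limit.}
By \eqref{eq:moments} and the definition of $G$, the arrays $u_n,v_n,P_n,Q_n$ converge entrywise to $u_*,v_*,P_*,Q_*$. In particular $P_*$ and $Q_*$ are covariances.

The polar factors $U_n$ need not converge to $U$. We restrict $n$ to a subsequence along which they converge in the weak operator topology, and write the limit as $U+\Gamma_0$. Passing to the limit in $S_{0,n}U_n=B_{0,n}B_{1,n}=U_nS_{1,n}$ gives $S_0\Gamma_0=0=\Gamma_0S_1$. Thus $\Gamma_0=\Pi_0(U+\Gamma_0)\Pi_1\in\cG$. Since $g(0)=1$, we have entrywise
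\[
 C_n\to C+B_0\Gamma_0B_1,\qquad R_n\to R_*+B_0\Gamma_0B_1 .
\]
The finite-dimensional distributions of $\pi_n$ therefore converge to those of a Gaussian coupling $\tilde\pi$ of $p_*,q_*$ with cross-covariance $R_*+B_0\Gamma_0B_1$.

\begin{lemma}\label{lem:limit}
One has $J(\tilde\pi)=\cA_*=\lim_n\cA_n$, and
\[
 t_m:=\sup_n\sum_{m<j\le n}\E_{\pi_n}(X_j-Y_j)^2\longrightarrow0\qquad(m\to\infty).
\]
\end{lemma}

\begin{proof}
Restrict to $m$ coordinates, use lower semicontinuity as $n\to\infty$, and then let $m\to\infty$. This shows that each of the three terms of $J(\tilde\pi)$ is at most the lower limit of the corresponding term of $J_n(\pi_n)$. Hence $\cA_*\le J(\tilde\pi)\le\lim\cA_n\le\cA_*$, and each of the three terms converges. The non-negative sequences $(\E_{\pi_n}(X_j-Y_j)^2)_j$ thus converge termwise, and their sums converge to the finite sum of the limit. By Scheff\'e's lemma they converge in $\ell^1$, so $t_m\to0$.
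\end{proof}

Strong convergence of operators does not give convergence of determinants. The tail bound just proved supplies what is missing.

\begin{lemma}\label{lem:determinant}
For every $\Gamma\in\cG$, the operator $B_0\Gamma B_1$ is of trace class and has trace zero. The expression \eqref{eq:Delta} is well defined as stated in Theorem~\ref{thm:main}(a), and $\Delta_n\to\Delta$.
\end{lemma}

\begin{proof}
Put $\Xi_n=D_{0,n}+D_{1,n}$. The blocks of $\mathsf M_n(1)$ are $\widehat P_n,C_n,C_n^\top,\widehat Q_n$. Testing \eqref{eq:order} on vectors $(x,-x)$ shows that $\Xi_n\succeq0$ and $(\Xi_n)_{jj}\le\E_{\pi_n}(X_j-Y_j)^2$. Apply the Cauchy--Schwarz inequality for $\mathsf M_n(1)$ to $(e_j,-e_j)$ and either $(x,0)$ or $(0,x)$. Since $\widehat P_n\preceq r_0^{-1}I$ and $\widehat Q_n\preceq r_1^{-1}I$, we get
\begin{equation}\label{eq:columns}
 r_i\|D_{i,n}e_j\|^2\le(\Xi_n)_{jj}\le\E_{\pi_n}(X_j-Y_j)^2 .
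\end{equation}
The weak limits of $D_{0,n}$ and $D_{1,n}$ are
\[
 \tilde D_0=D_0-B_0\Gamma_0B_1,\qquad \tilde D_1=D_1-B_1\Gamma_0^\top B_0 .
\]
By \eqref{eq:columns} and Lemma~\ref{lem:limit}, $\tilde\Xi=\tilde D_0+\tilde D_1$ is positive and of trace class, and $\tr\Xi_n\to\tr\tilde\Xi$.

Let $I_m$ be the projection onto the first $m$ coordinates. If $D$ is $D_{i,n}$ or $\tilde D_i$, then \eqref{eq:columns} and Fatou's lemma give
\[
 \|D\|_2^2\le\cA_*/r_i,\qquad \|D-DI_m\|_2^2\le t_m/r_i .
\]
By (F3), $\dett(I+r_{1-i}D)$ therefore differs by $O(t_m^{1/2})$, uniformly in $n$, from
\[
 \dett(I+r_{1-i}DI_m)=\dett(I+r_{1-i}I_mDI_m).
\]
The last determinant depends on finitely many entries of $D$. Letting $n\to\infty$ and then $m\to\infty$ yields $\dett(I+r_{1-i}D_{i,n})\to\dett(I+r_{1-i}\tilde D_i)$. Neither limit is zero, since otherwise $\Delta_n\to-\infty$. Thus $\Delta_n$ converges to \eqref{eq:Delta} with $\tilde D_i$ in place of $D_i$.

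It remains to remove $\Gamma_0$. Let $\Pi$ be the projection onto $\ker B_1$. Since $B_1B_0\Pi_0=U^\top S_0\Pi_0=0$, we have $\Pi B_0\Pi_0=B_0\Pi_0$. Every term of $\tilde\Xi$ other than $\widehat P$ begins or ends with $B_1$, and $f_0(S_0)\succeq\Pi_0$. Consequently
\[
 \Pi\tilde\Xi\Pi=\Pi\widehat P\Pi\succeq B_0\Pi_0B_0 .
\]
So $B_0\Pi_0$ is Hilbert--Schmidt, and by symmetry so is $B_1\Pi_1$. For $\Gamma\in\cG$, the operator $B_0\Gamma B_1=(B_0\Pi_0)\Gamma(B_1\Pi_1)^\top$ is then of trace class, with trace $\tr(\Gamma\Pi_1B_1B_0\Pi_0)=0$. It follows that $D_0,D_1$ are Hilbert--Schmidt and that $D_0+D_1$ is of trace class with the same trace as $\tilde\Xi$.

Finally, let $F$ be the projection onto the closure of $\ran B_0$. Then $FD_0=D_0$ and $F\tilde D_0=\tilde D_0$. Also $D_0F=\tilde D_0F$, because $\Gamma_0B_1B_0=\Gamma_0S_1U^\top=0$. By (F3), $\dett(I+r_1D_0)=\dett(I+r_1\tilde D_0)$. The same argument applies to $D_1$.
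\end{proof}

Letting $n\to\infty$ in \eqref{eq:monotone} gives $\cA_*=-\tau\log H+\Delta$. Together with \eqref{eq:mass} and \eqref{eq:fatou}, this proves (a).

If $J(\pi)<\infty$ and $m\le n$, then \eqref{eq:deficit} and (F1) give
\[
 J(\pi)-\cA_n\ge\tau_0\KL(p^{(m)}\mid p_n^{(m)})+\tau_1\KL(q^{(m)}\mid q_n^{(m)}).
\]
Let $n\to\infty$ and then $m\to\infty$. We obtain $J(\pi)-\cA_*\ge\tau_0\KL(p\mid p_*)+\tau_1\KL(q\mid q_*)$, and substitution in \eqref{eq:mass} proves (b).

\paragraph{Minimizers and uniqueness.}
For $0<\varepsilon<\bar s$ let $\chi_\varepsilon(s)=(1-s/\varepsilon)_+$. The functions $\chi_\varepsilon\sqrt{\lambda_i}$, extended by zero, are continuous on $[0,\infty)$. If $\varphi$ is continuous near $0$, then $(\chi_\varepsilon\varphi)(S_i)\to\varphi(0)\Pi_i$ strongly as $\varepsilon\to0$.

\begin{proposition}
Statements (c) and (d) of Theorem~\ref{thm:main} hold.
\end{proposition}

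\begin{proof}
\emph{Every $\Gamma$ gives minimizers.} For $\Gamma\in\cG$, the block operator
\[
 \mathsf N(\Gamma)=\begin{pmatrix}B_0\Pi_0B_0&B_0\Gamma B_1\\B_1\Gamma^\top B_0&B_1\Pi_1B_1\end{pmatrix}
\]
is positive semidefinite. By \eqref{eq:order}, $\mathsf M_n(\chi_\varepsilon)\preceq\Cov\pi_n$. Let $n\to\infty$ and then $\varepsilon\to0$. Since $\Pi_0U=0$, this gives $\mathsf N(\Gamma_0)\preceq\Cov\tilde\pi$. Hence
\begin{equation}\label{eq:family}
 \bigl(\Cov\tilde\pi-\mathsf N(\Gamma_0)\bigr)+\mathsf N(\Gamma)
\end{equation}
is a covariance. It defines a Gaussian coupling of $p_*,q_*$ with cross-covariance $R_*+B_0\Gamma B_1$. The transport cost of any coupling with these marginals and this cross-covariance differs from that of $\tilde\pi$ by $2\tr B_0(\Gamma_0-\Gamma)B_1$. This trace is zero by Lemma~\ref{lem:determinant}, so every such coupling minimizes $J$.

\emph{There are no other minimizers.} Let $J(\pi)=\cA_*$ and $(X,Y)\sim\pi$. By (b), the marginals are $p_*,q_*$. Let $\xi_n,\eta_n$ be the vectors \eqref{eq:whiten} attached to $\pi^{(n)}$. The right side of \eqref{eq:deficit} for $\pi^{(n)}$ is at most $\cA_*-\cA_n$, which tends to zero. A law on $\R$ with second moment $t$ has relative entropy at least $\frac12(t-1-\log t)$ with respect to $\cN(0,1)$. Applying this to all one-dimensional projections gives
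\begin{equation}\label{eq:isotropy}
 \|\E\xi_n\xi_n^\top-I_n\|\to0,\qquad\|\E\eta_n\eta_n^\top-I_n\|\to0 .
\end{equation}
Since $s^2\le\bar s\,w(s)$, we also have
\begin{equation}\label{eq:slack}
 \E\|S_{0,n}(\xi_n-U_n\eta_n)\|^2\to0,\qquad \E\|S_{1,n}(\eta_n-U_n^\top\xi_n)\|^2\to0;
\end{equation}
the second vector is $-U_n^\top$ times the first.

Put $W_n=\E\xi_n\eta_n^\top-U_n$. Then
\[
 S_{0,n}W_n=\E\bigl[S_{0,n}(\xi_n-U_n\eta_n)\eta_n^\top\bigr]+S_{0,n}U_n(\E\eta_n\eta_n^\top-I_n),
\]
so $\|S_{0,n}W_n\|\to0$. Symmetrically $\|W_nS_{1,n}\|\to0$. Along a further subsequence $W_n$ converges weakly to an operator $W$, and $S_0W=0=WS_1$. The weak limit $U+\Gamma_0+W$ of $\E\xi_n\eta_n^\top$ is a contraction by \eqref{eq:isotropy}. Hence
\[
 \Gamma:=\Gamma_0+W=\Pi_0(U+\Gamma_0+W)\Pi_1\in\cG .
\]

Fix $j,k$ and $\varepsilon$, and let $x_n=\Lambda_{0,n}^{1/2}B_{0,n}e_j$, $y_n=\Lambda_{1,n}^{1/2}B_{1,n}e_k$. Their squared norms are $(P_n)_{jj}$ and $(Q_n)_{kk}$, which are bounded. Moreover, in norm,
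\[
 x_n':=\chi_\varepsilon(S_{0,n})x_n\to(\chi_\varepsilon\sqrt{\lambda_0})(S_0)B_0e_j,\qquad
 y_n':=\chi_\varepsilon(S_{1,n})y_n\to(\chi_\varepsilon\sqrt{\lambda_1})(S_1)B_1e_k .
\]
As $0\le1-\chi_\varepsilon(s)\le s/\varepsilon$, the differences $x_n-x_n'$ and $y_n-y_n'$ are images of bounded sequences under $S_{0,n}$ and $S_{1,n}$. Using $W=\Pi_0W\Pi_1$ and $\lambda_i(0)=1$, we conclude that
\begin{align*}
 \E\bigl[(X-u_n)_j(Y-v_n)_k\bigr]-(R_n)_{jk}
 &=\ip{x_n}{W_ny_n}\\
 &=\ip{x_n'}{W_ny_n'}+o(1)\longrightarrow(B_0WB_1)_{jk}.
\end{align*}
The cross-covariance of $\pi$ is therefore $R_*+B_0\Gamma B_1$. This proves (c).

\emph{Graphs and uniqueness.} For the same minimizer, write
\[
 (Y-v_n)_k=\ip{y_n'}{\eta_n}+\ip{y_n-y_n'}{\eta_n-U_n^\top\xi_n}+\ip{y_n-y_n'}{U_n^\top\xi_n}.
\]
The last term is an affine function of $X^{(n)}$, because $U_n^\top$ annihilates $\ker B_{0,n}$. The middle term tends to zero in $L^2$ by \eqref{eq:slack}. The $L^2$ norm of the first tends to $\|(\chi_\varepsilon\sqrt{\lambda_1})(S_1)B_1e_k\|$ by \eqref{eq:isotropy}. Letting $\varepsilon\to0$, we see that the $L^2(\pi)$ distance from $Y_k$ to the closed span of $1,X_1,X_2,\dots$ is at most $\|\Pi_1B_1e_k\|$.

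Since $\ker S_1=\ker B_0B_1$, we have $N_1=\ran(B_1\Pi_1)$, and likewise $N_0=\ran(B_0\Pi_0)$. Suppose $N_1=\{0\}$. Then $\Pi_1B_1=0$, so $\pi$ has cross-covariance $R_*$ and each $Y_k$ is the $L^2$ limit of its affine regressions on $X^{(n)}$. These regressions are the expressions in \eqref{eq:map}. Hence $\pi=(\mathrm{Id},T)_\#p_*$, and the minimizer is unique. Uniqueness for $N_0=\{0\}$ follows by exchanging the marginals.

Suppose $N_1\ne\{0\}$. In the Gaussian minimizer \eqref{eq:family} with $\Gamma=0$, the vector $Y$ contains a summand of covariance $B_1\Pi_1B_1\ne0$ that is independent of $X$ and the rest of $Y$. This minimizer is not concentrated on a graph over $x$. If also $N_0\ne\{0\}$, choose unit vectors $x\in\ker S_0$, $y\in\ker S_1$ with $B_0x\neq0$ and $B_1y\ne0$. Then $\Gamma=\pm xy^\top$ give two different minimizers.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

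\section{Consequences and numerical check}

\begin{remark}
For positive definite covariances on $\R^d$, condition \eqref{eq:criterion} holds and $N_0=N_1=\{0\}$. By Lemma~\ref{lem:algebra}, the linear part of $T$ is
\[
 L=R_*^\top P_*^{-1}=B_0^{-1}S_0\,g(S_0)f_0(S_0)^{-1}B_0^{-1}\succ0 .
\]
From $K_1^{-1}=B_0S_0^{-2}B_0$ and $g^2=f_0f_1$ we get $LK_1^{-1}L-(r_1-r_0)L=K_0^{-1}$. Since $K_i^{-1}=\Sigma_i^{-1}+r_iI$, this is the Riccati equation of \cite{YZ}, whose main theorem is thus recovered.

For singular covariances on $\R^d$ and $\tau_0=\tau_1$, one has $\lambda_i(s)=(1-r_0s)^{-1}$. The covariance part of the left side of \eqref{eq:split} is then the spectral extension of \cite[Definition~4.1]{YZspectral}. That extension is therefore the covariance part of the true normalized cost.
\end{remark}

Working on the sequence space loses nothing for the usual spaces of Gaussian analysis.

\begin{corollary}
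Let $\mathbb B$ be a separable Banach space, and let $\mathcal H$ be a Hilbert space embedded continuously and densely in $\mathbb B$. Put $\|x\|_{\mathcal H}=\infty$ for $x\notin\mathcal H$. There is a continuous linear injection $\iota:\mathbb B\to\X$ that identifies the KL-unbalanced problem with cost $\|x-y\|_{\mathcal H}^2$, for any two finite Gaussian measures on $\mathbb B$, with an instance of Theorem~\ref{thm:main}.

If $\mathbb B=\mathcal H$, then \eqref{eq:criterion} always holds, $N_i=\ran\Sigma_i^{1/2}\cap\ker\Sigma_{1-i}$, and, with Fredholm determinants,
\[
 M_*=\frac{a^{\theta_0}b^{\theta_1}H}{\det\bigl[(I-r_1C)(I+r_1K_0)\bigr]^{\theta_1/2}\,\det\bigl[(I-r_0C^\top)(I+r_0K_1)\bigr]^{\theta_0/2}} .
\]
\end{corollary}

\begin{proof}
Choose a countable family in $\mathbb B^*$ that separates points. Restriction embeds $\mathbb B^*$ in $\mathcal H^*$, and the Gram--Schmidt procedure there produces functionals $\varphi_j\in\mathbb B^*$ with the same linear span. They separate the points of $\mathbb B$, so they form an orthonormal basis of $\mathcal H^*$. Put $\iota(x)=(\varphi_j(x))_j$. If $\iota(x)\in\ell^2$, then $x$ has the coordinates of an element of $\mathcal H$ and hence equals it. Thus $\|\iota(x)\|=\|x\|_{\mathcal H}$ for all $x$. By the Lusin--Souslin theorem, $\iota$ is a Borel isomorphism onto a Borel set. It preserves the cost and the entropies, and every plan on $\X\times\X$ with finite objective is concentrated on $\iota(\mathbb B)\times\iota(\mathbb B)$.

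If $\mathbb B=\mathcal H$, then $m_i\in\ell^2$ and $\Sigma_i$ is of trace class. Hence $J(\mu_0\otimes\mu_1)<\infty$, and Proposition~\ref{prop:criterion} gives \eqref{eq:criterion}. The operator $B_i=\Sigma_i^{1/2}(I+r_i\Sigma_i)^{-1/2}$ has the range and kernel of $\Sigma_i^{1/2}$. Finally, $D_0$ and $D_1$ are of trace class, so the traces in \eqref{eq:Delta} cancel, and the algebraic identities \eqref{eq:factor} give the formula.
\end{proof}

\begin{remark}
Let $\tau_0=\tau_1=2$, $m_i=0$ and $\Sigma_i=\operatorname{diag}(\sigma_{i,k}^2)$. Formula \eqref{eq:split} and Lemma~\ref{lem:limit} give
\[
 M_*=\sqrt{ab}\,\prod_k\bigl[\cosh(\arsinh\sigma_{0,k}-\arsinh\sigma_{1,k})\bigr]^{-1/2}.
\]
Take $(\sigma_{0,k},\sigma_{1,k})=(k,k+1)$ for even $k$ and $(1/k,2/k)$ for odd $k$. The odd coordinates make $\mu_0$ and $\mu_1$ singular, and the even ones make their Wasserstein distance infinite. Nevertheless $M_*>0$.

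Neither half of \eqref{eq:criterion} can be omitted. The choice $(0,k^{-1/2})$ for all $k$ satisfies only the first, and $(k,2k)$ satisfies only the second.
\end{remark}

\begin{remark}
Uniqueness already fails on $\R^2$. Let $\tau_0=\tau_1=2$, $m_i=0$, $\Sigma_0=\operatorname{diag}(1,0)$ and $\Sigma_1=\operatorname{diag}(0,1)$. Then $M_*=\sqrt{ab/2}$, $P_*=\Sigma_0/2$ and $Q_*=\Sigma_1/2$, and every coupling of $p_*$ and $q_*$ gives a minimizer.
\end{remark}

As a check on the constants, Table~\ref{tab:check} evaluates \eqref{eq:moments} and \eqref{eq:value} for the scalar example of \cite{YZ}. It plays no part in the proof.

\begin{table}[H]
\centering
\small
\caption{Values to five decimals for $m_0=0.2$, $\Sigma_0=1.1^2$, $m_1=1.3$, $\Sigma_1=0.7^2$, $\tau_0=1.4$, $\tau_1=2.2$, $a=1$, $b=0.8$.}
\label{tab:check}
\begin{tabular}{lccccc}
\toprule
 & $H$ & $\Delta$ & $M_*$ & $\mathsf U$ & $P_*^{-1}$\\
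\midrule
Theorem~\ref{thm:main} & 0.88271 & 0.01023 & 0.76800 & 0.39521 & 1.12546\\
Reported in \cite{YZ} & -- & -- & 0.76800 & 0.39521 & 1.12546\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The Gaussian KL-unbalanced problem has a closed form without any restriction on the dimension, the rank or the size of the covariances. The unbounded part of the data enters the value only through the Hellinger integral of the smoothed inputs. The remainder is a regularized determinant of bounded operators. The subspaces $N_0$ and $N_1$ account for every failure of uniqueness and of the graph property.

We have not treated a positive coupling entropy. When there are several minimizers, it would be natural to ask whether vanishing entropy selects the Gaussian one with $\Gamma=0$, and at what rate.

\begin{thebibliography}{99}
\small

\bibitem{AY81} H.~Araki and S.~Yamagami, An inequality for Hilbert--Schmidt norm, \emph{Comm. Math. Phys.} 81 (1981).

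\bibitem{AY82} H.~Araki and S.~Yamagami, On quasi-equivalence of quasifree states of the canonical commutation relations, \emph{Publ. Res. Inst. Math. Sci.} 18 (1982).

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard, Scaling algorithms for unbalanced optimal transport problems, \emph{Math. Comp.} 87 (2018).

\bibitem{DL} D.~C.~Dowson and B.~V.~Landau, The Fr\'echet distance between multivariate normal distributions, \emph{J. Multivariate Anal.} 12 (1982).

\bibitem{EH} T.~van Erven and P.~Harremo\"es, R\'enyi divergence and Kullback--Leibler divergence, \emph{IEEE Trans. Inform. Theory} 60 (2014).

\bibitem{Feldman} J.~Feldman, Equivalence and perpendicularity of Gaussian processes, \emph{Pacific J. Math.} 8 (1958).

\bibitem{FU} D.~Feyel and A.~S.~\"Ust\"unel, Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space, \emph{Probab. Theory Related Fields} 128 (2004).

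\bibitem{Gelbrich} M.~Gelbrich, On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces, \emph{Math. Nachr.} 147 (1990).

\bibitem{GP} N.~Georgakis and V.~M.~Panaretos, Gaussian entropic transport and trajectory reconstruction in Hilbert space, arXiv:2612.46966.

\bibitem{Hajek} J.~H\'ajek, On a property of normal distributions of any stochastic process, \emph{Czechoslovak Math. J.} 8 (1958).

\bibitem{Janati} H.~Janati, \emph{Advances in Optimal Transport and Applications to Neuroscience}, PhD thesis, 2021.

\bibitem{JMPC} H.~Janati, B.~Muzellec, G.~Peyr\'e and M.~Cuturi, Entropic optimal transport between unbalanced Gaussian measures has a closed form, \emph{NeurIPS} 2020, arXiv:2006.02572.

\bibitem{LMS} M.~Liero, A.~Mielke and G.~Savar\'e, Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures, \emph{Invent. Math.} 211 (2018).

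\bibitem{LS} G.~Luise and G.~Savar\'e, Contraction and regularizing properties of heat flows in metric measure spaces, arXiv:1904.09825.

\bibitem{Minh} H.~Q.~Minh, Entropic regularization of Wasserstein distance between infinite-dimensional Gaussian measures and Gaussian processes, arXiv:2011.07489.

\bibitem{NGK} H.~Nakashima, S.~Ganguly and K.~Kashima, Globally solving unbalanced optimal transport and density control for Gaussian distributions, arXiv:2605.04246.

\bibitem{Simon} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.

\bibitem{YZ} J.~Yang and Y.~Zhang, Closed forms for Gaussian Kullback--Leibler unbalanced optimal transport without coupling entropy, arXiv:2605.02497.

\bibitem{YZspectral} J.~Yang and Y.~Zhang, High-dimensional spectral limits for Gaussian KL-unbalanced optimal transport, arXiv:2608.26693.

\bibitem{Yun} H.~Yun, Spectral shrinkage of Gaussian entropic optimal transport, arXiv:2512.19457.

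\bibitem{YunZemel} H.~Yun and Y.~Zemel, Gaussian optimal transport beyond Brenier's theorem, arXiv:2512.21464.

\end{thebibliography}

\end{document}
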